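# The effective size of a noise sample in inverse problems with an unknown operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider inverse problems $r=T_F\theta$ in which the operator averages a kernel over the unknown law $F$ of a noise variable in $\mathbb R^D$. The noise need not be additive. The data are $n$ draws from $r$ and, independently, $m$ draws from $F$. We assume that the square root of the kernel is Hölder smooth of order $p$ in the noise variable. There is no link condition and no restriction on $F$.

The cost of not knowing the operator is governed by an effective size $N_m(F)$, computed from the numbers of grid cells that the noise sample occupies. Let $p>D/2$. In every decision problem with bounded loss, one rule attains the minimax risk for known $F$ up to $O(\sqrt{n/N_m(F)})$. In convex linear models, one estimator attains a constant multiple of the minimax mean square error for known $F$ at sample size $\min(n,N_m(F))$. For $p\le D/2$ these results hold with a logarithmic loss. In the worst case over models, and over noise laws with comparable cell counts, the order of $N_m(F)$ cannot be improved, even if $r$ is known.

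Two applications are given: two-sample instrumental regression with a nonadditive first stage, and deconvolution of densities with bounded Fisher information. In the latter, $m=n^{1+1/\tau}$ is the exact threshold for a noise sample to replace the noise law, uniformly over errors with tails $O(x^{-\tau})$.

**Keywords:** Inverse problem, Unknown operator, Oracle inequality, Deconvolution, Instrumental variable, Hellinger distance

**JEL classifications:** Primary C14; secondary C30, C44

## 1 Introduction

Many econometric models tie a parameter $\theta$, usually a function, to the law $r$ of an observation through an equation

$$r=T_F\theta:=\int k_\theta(\cdot\mid e)\,F(de).\tag{1.1}$$

Here $k_\theta(\cdot\mid e)$ is the law of the observation when an unobserved noise $\varepsilon\in\mathbb R^D$ equals $e$. The law $F$ of $\varepsilon$ is unknown, and so is the operator $T_F$. We observe an iid sample of size $n$ from $r$ and an independent iid sample of size $m$ from $F$.

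A first example is measurement error. If $X$ has density $\varphi$ and we observe $Y=X+\varepsilon$, with $X$ and $\varepsilon$ independent, then

$$r(y)=\int\varphi(y-e)\,F(de).\tag{1.2}$$

A second example is the instrumental regression

$$Y=\varphi(Z)+\chi(\varepsilon)+V,\qquad Z=h(W,\varepsilon),\tag{1.3}$$

where one survey records $(Y,W)$ and another reveals the first stage error $\varepsilon$. In this example even the eigenfunctions of the problem depend on $F$.

Johannes, Van Bellegem, and Vanhems (2009) ask how much accuracy is lost because the operator is estimated. They bound the mean square error under a smoothness assumption on $\varphi$ and a link condition on the operator, both expressed in a Hilbert scale. Later work on noise samples proceeds in the same way. A loss, a smoothness class and a degree of ill-posedness are fixed, a rate is computed, and this rate is compared with the one for a known operator. Each new loss or model needs a new analysis.

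The objective of this paper is to compare the two risks without computing either. We ask how many observations with a known operator can be matched with $m$ draws of the noise. Under one smoothness assumption on $e\mapsto k_\theta(\cdot\mid e)$, of order $p$, the answer in the worst case is

$$N_m(F)=\frac{m}{\max_{l\ge0}4^{-lp}K_{m,l}(F)}.\tag{1.4}$$

Here $K_{m,l}(F)$ is, up to a factor two, the expected number of cubes of side $2^{-l}$ that the noise sample occupies. The answer is exact up to constants if $p>D/2$, and up to a power of $\log m$ otherwise. The degree of ill-posedness does not appear in it.

We first prove two upper bounds, valid for every $F$. Theorem 3.2 covers all decision problems with bounded loss, including tests and nonlinear functionals. Theorem 3.3 covers the mean square error, in any seminorm, in convex linear models. Its leading constant can be made close to one when $n$ is small compared with the effective size.

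We then prove a converse. For any $F$, Theorem 4.1 gives a model and noise laws with comparable cell counts in which a multiple of $N_m(F)$ observations suffices when the noise law is known. With only $m$ noise draws, no estimator does appreciably better than a constant guess, however large $n$ is. Proposition 4.2 shows that in deconvolution the resulting threshold on $m$ is already exact for a test between two fixed densities.

Section 2 states the assumptions and relates them to earlier work. Section 3 contains the upper bounds and the application to (1.3). Section 4 contains the lower bounds and the application to (1.2). The longer proofs are in the Appendix.

## 2 Structural assumptions

### 2.1 The oracle risk

A decision problem consists of a parameter set $\Theta$, kernels $(k_\theta)_{\theta\in\Theta}$ on a standard Borel space, a measurable space of actions, and a loss $\ell(\theta,a)\ge0$ that is measurable in $a$. Our benchmark is the minimax risk of an oracle who knows $F$:

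$$R_n(F):=\inf_{\hat a}\ \sup_{\theta\in\Theta}\ \mathbb E_{\theta,F}\,\ell\big(\theta,\hat a(Y_1,\dots,Y_n)\big).$$

The $Y_i$ are iid with law $T_F\theta$, and rules may be randomized. We do not assume that $\theta$ is identified.

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance, $\mathrm{TV}$ for the total variation distance, and $\|u\|_G^2=\int u^2\,dG$.

### 2.2 A priori regularity of the kernel

Let $p_0$ be the largest integer strictly below $p$. A map from $\mathbb R^D$ to a Hilbert space has *Hölder norm of order $p$ at most $L$* if its partial derivatives of orders $0,\dots,p_0$ are bounded by $L$ and those of order $p_0$ are $(p-p_0)$-Hölder with constant $L$.

**Assumption 2.1.** *There are $p>0$ and $L\ge1$ with the following property. For every $\theta$, the laws $k_\theta(\cdot\mid e)$ have densities $g_\theta(\cdot,e)^2$ with respect to a $\sigma$-finite measure $\nu$, which may depend on $\theta$, and the map $e\mapsto g_\theta(\cdot,e)\in L^2(\nu)$ has Hölder norm of order $p$ at most $L$.*

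For $p\le1$ this only requires $H(k_\theta(\cdot\mid e),k_\theta(\cdot\mid e'))\le L|e-e'|^p$.

**Example 2.1.** In (1.2) with $D=1$, take $g(y,e)=\sqrt{\varphi(y-e)}$. Then

$$\|g(\cdot,e)-g(\cdot,e')\|^2\le\tfrac14I(\varphi)\,|e-e'|^2,\tag{2.1}$$

where $I(\varphi)=4\int((\sqrt\varphi)')^2$ is the Fisher information. Any class of densities with bounded Fisher information therefore satisfies Assumption 2.1 with $p=1>D/2$. The densities may vanish, and they need no moments. □

Unless stated otherwise, constants $c,C$ depend only on $p$, $D$ and $L$.

### 2.3 Effective size of the noise sample

Let $\mathcal Q_l$ be the partition of $\mathbb R^D$ into half-open dyadic cubes of side $2^{-l}$. Put

$$K_{m,l}(F):=\sum_{Q\in\mathcal Q_l}\min\{1,mF(Q)\},$$

and define $N_m(F)$ by (1.4). The count $K_{m,l}$ lies between $1$ and $m$ and is nondecreasing in $m$ and $l$. Hence the maximum in (1.4) is attained, and $1\le N_m(F)\le m$.

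Since $K_{m,l}\le2^{lD}K_{m,0}$, we have

$$N_m(F)=m/K_{m,0}(F)\qquad\text{if }p\ge D/2.\tag{2.2}$$

In this case the effective size is essentially the average number of noise draws per occupied unit cube.

| Noise law on $\mathbb R^D$ | Regularity | Order of $N_m(F)$ |
|---|---|---|
| Bounded support | $p\ge D/2$ | $m$ |
| Nondegenerate Gaussian | $p\ge D/2$ | $m/(\log m)^{D/2}$ |
| Density $\asymp(1+\lvert e\rvert)^{-\tau-D}$ | $p\ge D/2$ | $m^{\tau/(\tau+D)}$ |
| Uniform on a cube of dimension $d\le D$ | $p>0$ | $m^{\min(1,2p/d)}$ |

*Table 1: Effective size of a noise sample for some standard laws.*

To treat all values of $p$ together, set $\Lambda_m=1$ if $p>D/2$ and $\Lambda_m=\log^4(3m)$ otherwise.

### 2.4 Connection with the literature

For deconvolution with a noise sample, rates in $L^2$ are due to Neumann (1997), Johannes (2009) and Johannes, Van Bellegem, and Vanhems (2009). Adaptive estimators were given by Comte and Lacour (2011) and Kappus and Mabon (2014). Dattner, Reiß, and Trabs (2016) treat quantiles, Kato and Sasaki (2018) confidence bands, and Johannes and Siebel (2026) linear functionals under multiplicative errors. These methods divide by an estimated transform of $F$. They rely on a convolution structure and on a transform that does not vanish. Operators observed in Gaussian noise are studied, under prescribed degrees of ill-posedness, by Cavalier and Hengartner (2005) and Hoffmann and Reiss (2008).

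In a particular problem such results can require fewer noise draws than ours. This happens for $L^2$ loss under a link condition. Our bounds hold for all problems satisfying Assumption 2.1, and they are sharp in that sense.

Replacing $F$ by its empirical measure is the idea of simulated maximum likelihood with common draws. In regular parametric models that method is efficient when $m/n\to\infty$ (Lee, 1992; Sung and Geyer, 2007). Theorem 3.2 is a counterpart for arbitrary parameter sets and bounded losses. Goldfeld, Greenewald, Niles-Weed, and Polyanskiy (2020) study an empirical measure smoothed by one Gaussian kernel, whereas we need a bound that is uniform over an infinite-dimensional class of kernels. Gerber and Polyanskiy (2024) determine the trade-off between real and simulated observations for tests between two distributions.

Several tools are borrowed.

- The comparison of risks through total variation is classical (Le Cam, 1986).
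- Multiscale cell counts are familiar from Wasserstein rates (Weed and Bach, 2019).
- Lemma A.1 is a version, without logarithmic factors, of the optimistic rates of Srebro, Sridharan, and Tewari (2010).
- The proof of Theorem 3.3 uses majority votes over blocks (Nemirovsky and Yudin, 1983), combined across confidence levels as in Devroye, Lerasle, Lugosi, and Oliveira (2016).
- The lower bounds use random codes in the manner of Wyner (1975), and the collision argument that is standard in distribution testing.

## 3 Upper risk bounds

### 3.1 Estimation of the operator

We measure the distance between two operators by

$$\Delta(F,G):=\sup_{\theta\in\Theta}H(T_F\theta,T_G\theta).$$

Let $F_m$ be the empirical measure of the noise sample.

**Proposition 3.1.** *Under Assumption 2.1, for every law $F$ and every $m\ge1$,*

$$\mathbb E\,\Delta(F_m,F)^2\le C\,\Lambda_m/N_m(F).\tag{3.1}$$

The proof is in Appendix A.1. The difficulty is that the density of $T_F\theta$ may be arbitrarily small, in places that depend on $\theta$.

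To keep all rules measurable, we round the noise draws to a grid and write $\hat F$ for the empirical measure of the rounded values. By Assumption 2.1 and the convexity of $H^2$, a fine enough grid gives $\Delta(\hat F,F_m)\le1/m$. Then $\hat F$ also satisfies (3.1), and it takes only countably many values.

### 3.2 Risk bound for bounded losses

**Theorem 3.2.** *Let Assumption 2.1 hold and let the loss take values in $[0,1]$. For all $n,m\ge1$ there is a rule $\hat a$, based on the two samples, such that for every law $F$,*

$$\sup_{\theta\in\Theta}\mathbb E_{\theta,F}\,\ell(\theta,\hat a)\le R_n(F)+C\sqrt{\frac{n\Lambda_m}{N_m(F)}}.$$

*Proof.* Since $\mathrm{TV}\le H$ and $H^2$ is subadditive over products,

$$\sup_\theta\mathrm{TV}\big((T_F\theta)^{\otimes n},(T_G\theta)^{\otimes n}\big)\le\sqrt n\,\Delta(F,G).\tag{3.2}$$

Consider a loss with values in $[0,B]$. Let $\hat a_G$ be a rule whose maximal risk under $G$ is at most $R_n(G)+\iota$. Apply (3.2) once to $\hat a_G$, and once to compare $R_n(G)$ with $R_n(F)$. This gives

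$$\sup_\theta\mathbb E_{\theta,F}\,\ell(\theta,\hat a_G)\le R_n(F)+\iota+2B\sqrt n\,\Delta(F,G).\tag{3.3}$$

Take $B=1$, $\iota=1/m$ and $G=\hat F$. The two samples are independent, so (3.3) holds conditionally on the noise sample. Now use (3.1). □

**Remark 3.1.** Inequality (3.2) applies to any procedure. For instance, take a confidence set with coverage $1-\alpha$ under every known noise law. When it is computed with $\hat F$, its coverage is at least $1-\alpha-C\sqrt{n\Lambda_m/N_m(F)}$.

### 3.3 Risk bound for the mean square error

When $R_n(F)$ tends to zero, the additive remainder in Theorem 3.2 may dominate it. A multiplicative bound holds for linear inverse problems.

We call a model *convex linear* if $\Theta$ is a bounded convex subset of a separable seminormed space and $\theta\mapsto k_\theta(\cdot\mid e)$ is affine for every $e$. Estimators take values in that space, and the loss is $\|a-\theta\|^2$. The seminorm can be an $L^q$ or uniform norm of a function or of a derivative, or the absolute value of a linear functional.

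**Theorem 3.3.** *Consider a convex linear model satisfying Assumption 2.1, and let $\delta\in(0,1)$. For all $n,m\ge1$ there is an estimator $\hat\theta$, based on the two samples, such that for every law $F$,*

$$\sup_{\theta\in\Theta}\mathbb E_{\theta,F}\|\hat\theta-\theta\|^2\le\Big(1+\delta+C_\delta\sqrt{\min(1,\eta)}\Big)\,R_{n_*}(F),$$

*where*

$$\eta=\frac{n\Lambda_m}{N_m(F)},\qquad n_*=\min\Big\{n,\Big\lceil\frac{N_m(F)}{\Lambda_m}\Big\rceil\Big\}.$$

*The constant $C_\delta$ depends only on $\delta$, $p$, $D$ and $L$.*

The proof is in Appendix A.2. The estimator uses no prior information on $F$, not even the value of $N_m(F)$.

If $\eta\le1$, the estimator attains the rate of the oracle. If $\eta\to0$, letting $\delta$ decrease slowly also gives the oracle's exact asymptotic constant. The procedures of Theorems 3.2 and 3.3 are built from minimax rules for known, discrete noise laws. We make no claim about the cost of computing them.

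### 3.4 Application 1: Two-sample instrumental regression

In (1.3), let $W$, $\varepsilon$ and $V$ be independent, with $\varepsilon$ and $Z$ scalar. The term $\chi(\varepsilon)$ makes $Z$ endogenous. The first stage $h$ is known and strictly monotone in $\varepsilon$, so a sample of $(Z,W)$ of size $m$ is a noise sample. An independent sample of size $n$ records $(Y,W)$.

The parameter $\theta$ consists of $\varphi$, $\chi$, the density $f_V$ and the law $P_W$. The conditional expectation operator is $\varphi\mapsto\int\varphi(h(\cdot,e))F(de)$, and in general no fixed basis diagonalizes it.

**Proposition 3.4.** *Suppose that, for all $\theta\in\Theta$ and all $w$, the functions $\varphi$, $\chi$ and $h(w,\cdot)$ are $M$-Lipschitz and $I(f_V)\le M$. Let $\mathcal F$ be any set of laws on $[-M,M]$. Suppose that for every known $F\in\mathcal F$ the derivative $\varphi^{(s)}$ can be estimated within $\epsilon_n$, in a given norm, with probability at least $1-\alpha$ uniformly over $\Theta$. Then one estimator based on the two samples satisfies*

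$$\sup_{F\in\mathcal F}\ \sup_{\theta\in\Theta}\ \mathbb P_{\theta,F}\big(\|\hat\varphi^{(s)}-\varphi^{(s)}\|>\epsilon_n\big)\le\alpha+C_M\sqrt{n/m}.$$

*Proof.* Let $\nu$ be the product of Lebesgue measure and $P_W$, and put

$$g_\theta((y,w),e)=f_V\big(y-\varphi(h(w,e))-\chi(e)\big)^{1/2}.$$

By (2.1), Assumption 2.1 holds with $p=1$ and a constant $L$ depending on $M$. By (2.2), $N_m(F)\ge m/(2M+2)$. Apply Theorem 3.2 to the loss $\mathbb 1\{\|a-\varphi^{(s)}\|>\epsilon_n\}$. □

When $m=n$, the proposition can be applied to a small fixed fraction of the main sample. Every polynomial or logarithmic rate in probability is then preserved, whatever the degree of ill-posedness.

## 4 Lower risk bounds

### 4.1 Main result

**Theorem 4.1.** *Let $p>0$, $D\ge1$ and $\alpha\in(0,1/8)$. There is a constant $C_\alpha$, depending only on $\alpha$, $p$ and $D$, with the following property. For every law $F$ and every $m\ge C_\alpha$ there are a convex linear model satisfying Assumption 2.1 with $L=1$, a linear functional $t(\theta)\in[0,1]$, and a finite set $\mathcal G$ of noise laws such that:*

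*(i) Every $G\in\mathcal G$ gives the same mass as $F$ to each cube of $\mathcal Q_0$. Moreover $K_{m,l}(G)\le C_\alpha K_{m,l}(F)$ for all $l$, and $N_m(F)/C_\alpha\le N_m(G)\le N_m(F)$.*

*(ii) For squared error in $t(\theta)$, we have $R_N(G)\le\alpha$ for all $G\in\mathcal G$ and all $N\ge C_\alpha N_m(F)$.*

*(iii) Every estimator based on $m$ noise draws and on exact knowledge of $r$ satisfies*

$$\max_{G\in\mathcal G}\ \sup_{\theta\in\Theta}\ \mathbb E_{\theta,G}\big(\hat t-t(\theta)\big)^2\ge\tfrac14-\alpha.$$

The proof is in Appendix A.3. The constant guess $\hat t=1/2$ has risk at most $1/4$, so the data in (iii) are nearly useless. Estimates can be restricted to $[0,1]$, which makes the loss bounded. The example therefore applies to both Theorem 3.2 and Theorem 3.3: in neither can $N_m$ be multiplied by a sequence tending to infinity.

The theorem also shows that $p=D/2$ is a true boundary. For bounded noise, $m=n$ draws preserve every rate covered by Theorem 3.3 when $p>D/2$. When $p<D/2$, Table 1 shows that they may be worth only $n^{2p/D}$ observations.

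### 4.2 Application 2: Deconvolution on $\mathbb R$

Consider (1.2). The Fisher information is convex, so a bound on it preserves the convexity of a smoothness class. By Example 2.1, Theorem 3.3 then applies with $\Lambda_m=1$.

As an illustration, take the densities on $[0,1]$ that have bounded Fisher information and lie in a Sobolev ball of order $\beta$ on $\mathbb R$. If $F$ is uniform on $[0,1]$, then $r$ has smoothness $\beta+1$ and $r'=\varphi$ on $[0,1]$. A kernel estimator of $r^{(s+1)}$ thus gives the oracle the squared $L^2$ rate $n^{-2(\beta-s)/(2\beta+3)}$ for $\varphi^{(s)}$, $s<\beta$. Theorem 3.3 attains this rate with $m=n$, although the characteristic function of $F$ has infinitely many zeros. Known errors of this type are treated by Belomestny and Goldenshluger (2021).

For unbounded errors more noise draws may be needed. Fix $\tau,M>0$, and let $\mathcal F_\tau$ be the set of laws with $F(|e|>x)\le Mx^{-\tau}$ for all $x>0$.

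**Proposition 4.2.** *Let $m=m(n)$ and $n\to\infty$.*

*(i) Suppose that $m/n^{1+1/\tau}\to\infty$, and consider any class of densities with bounded Fisher information. For every loss in $[0,1]$, some rule has maximal risk at most $R_n(F)+o(1)$, uniformly over $F\in\mathcal F_\tau$. If the model is convex linear, some estimator has maximal mean square error at most $(1+o(1))R_n(F)$, uniformly over $F\in\mathcal F_\tau$.*

*(ii) Suppose that $m/n^{1+1/\tau}\to0$. There are two fixed smooth densities $\varphi_{-1},\varphi_1$ with finite Fisher information, and sets $\mathcal G_n\subset\mathcal F_\tau$, with the following property. If $F\in\mathcal G_n$ is known, $\varphi_{-1}$ can be tested against $\varphi_1$ with error probabilities tending to zero uniformly. Every test based on the two samples has maximal error probability over $\mathcal G_n$ at least $1/2-o(1)$.*

*Proof.* Here constants may depend on $\tau$ and $M$.

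(i) For every $x>0$ we have $K_{m,0}(F)\le2x+2+mMx^{-\tau}$. The choice $x=m^{1/(1+\tau)}$ gives $N_m(F)\ge cm^{\tau/(1+\tau)}$, so $n/N_m(F)\to0$ uniformly. Apply Theorem 3.2, and Theorem 3.3 with $\delta$ decreasing slowly.

(ii) Let $u=w^2$ be a density, where $w$ is a real even Schwartz function whose Fourier transform is supported in $[-1/2,1/2]$. Put $v=u\star u$. For an integer $K$, let $\lambda=K^{-\tau}$ and $z_j=B(K+j)$, $j=1,\dots,K$, where $B$ is a large fixed multiple of $2\pi$. For $b=\pm1$ and $\sigma\in\{\pm1\}^K$ define

$$\varphi_b(x)=u(x)\big(1+\tfrac b2\cos3x\big),\qquad f_\sigma(e)=(1-\lambda)u(e)+\frac\lambda K\sum_{j=1}^Ku(e-z_j)(1+\sigma_j\cos3e).$$

The Fourier transform of $u$ is supported in $[-1,1]$, so these functions are densities.

The tail of $f_\sigma$ beyond $x$ is at most $Cx^{-\tau}$. For $x\le4BK$ this follows from $\lambda=K^{-\tau}$ and the rapid decay of $u$. For larger $x$ the decay of $u$ suffices. Rescaling signal and noise by a fixed factor makes the constant at most $M$ and does not affect the testing problem. Let $\mathcal G_n$ consist of these laws.

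The three frequency bands around $0$ and $\pm3$ are disjoint. Hence

$$r_b(y):=\varphi_b\star f_\sigma(y)=(1-\lambda)v(y)+\frac\lambda K\sum_{j=1}^Kv(y-z_j)\big(1+\tfrac{b\sigma_j}4\cos3y\big).\tag{4.1}$$

On an interval of small fixed length around $z_j$ we have $v(y-z_j)\ge v(0)/2>0$ and $\cos3y\ge1/2$. If $B$ is large, we also have $\sum_{k\ne j}v(y-z_k)\le v(0)/4$ and $v(y)\le C\lambda/K$ there. On each of these $K$ intervals, therefore,

$$|r_1-r_{-1}|\ge c\lambda/K,\qquad r_1+r_{-1}\le C\lambda/K.$$

It follows that $H^2(r_1,r_{-1})\ge c\lambda$. The likelihood ratio test with known $\sigma$ errs with probability at most $e^{-cn\lambda}$.

Now draw $\sigma$ uniformly. For every observation in both samples, reveal the label $j\in\{0,\dots,K\}$ of its mixture component. Suppose that no label $j\ge1$ occurs in both samples. Flipping $b$, together with those $\sigma_j$ whose labels occur in the main sample, then leaves the law of the data unchanged by (4.1). So the total variation distance between the two hypotheses is at most the probability of a common nonzero label. This probability is at most

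$$nm\lambda^2/K=(n\lambda)^{2+1/\tau}\,m/n^{1+1/\tau}.$$

Choose $K$ so that $n\lambda\to\infty$ slowly enough for this bound to tend to zero. □

For errors with tails $O(x^{-2})$, for example, the threshold is $m=n^{3/2}$. The proposition does not determine how much is lost in deconvolution below the threshold.

## A Technical appendix

### A.1 Proof of Proposition 3.1

We use two published results.

*Dudley's inequality* (van der Vaart and Wellner, 1996, Section 2.2). Let $X\subset\mathbb R^m$ lie in the Euclidean ball of radius $B$ and have covering numbers $\mathcal N_X(\epsilon)$. For independent random signs $\sigma_i$,

$$\mathbb E\sup_{x\in X}\Big(\sum_i\sigma_ix_i\Big)^2\le C\Big(B+\int_0^B\sqrt{\log\mathcal N_X(\epsilon)}\,d\epsilon\Big)^2.$$

*Entropy of Sobolev balls* (Birman and Solomjak, 1967). For $q>D/2$, the unit ball of $W^{q,2}([0,1]^D)$ is uniformly bounded, and its $\epsilon$-entropy in the uniform norm is at most $C\epsilon^{-D/q}$.

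The function classes below are separable, so all suprema are measurable.

**Lemma A.1.** *Let $\mathcal U$ be a class of functions with values in $[0,B]$. Let $\mathcal N(\epsilon)$ be its covering number in the uniform norm on $2m$ independent draws $e_1,\dots,e_{2m}$ from $F$. Then, for a universal constant $C$,*

$$\mathbb E\sup_{u\in\mathcal U}\big(\|u\|_{F_m}-\|u\|_F\big)^2\le\frac Cm\,\mathbb E\Big(B+\int_0^B\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\Big)^2.$$

*Proof.* The map $b\mapsto(\sqrt a-\sqrt b)^2$ is convex. By Jensen's inequality we may therefore replace $F$ by the empirical measure $F_m'$ of $e_{m+1},\dots,e_{2m}$.

For $v\in[0,B]^{2m}$, with Euclidean norm $|v|$, define $x(v)\in\mathbb R^m$ by

$$x_i(v)=(v_i^2-v_{m+i}^2)/|v|,\qquad x(0)=0.$$

Then $|x(v)|\le B$. For $v=(u(e_i))_{i\le2m}$ we have

$$\big|\|u\|_{F_m}-\|u\|_{F_m'}\big|\le m^{-1/2}\Big|\sum_ix_i(v)\Big|.$$

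Exchanging $e_i$ and $e_{m+i}$ changes only the sign of $x_i$. We may thus insert independent random signs and condition on the $2m$ points. It remains to cover the set $X$ of all vectors $x(v)$, $u\in\mathcal U$.

Let $w$ be an element of a uniform $\epsilon$-net with $\max_i|v_i-w_i|\le\epsilon$. Shrink it to $\tilde w_i=(w_i-\epsilon)_+$. Then $0\le\tilde w_i\le v_i\le\tilde w_i+2\epsilon$, and so $0\le v_i^2-\tilde w_i^2\le4\epsilon v_i$. For $v\neq0$ this gives

$$\Big|x(v)-\frac{|\tilde w|}{|v|}\,x(\tilde w)\Big|\le4\epsilon,\qquad\frac{|\tilde w|}{|v|}\in[0,1].$$

Hence $X$ lies within $4\epsilon$ of a union of $\mathcal N(\epsilon)$ segments of length at most $B$. Therefore $\mathcal N_X(5\epsilon)\le\mathcal N(\epsilon)(1+B/\epsilon)$, and Dudley's inequality completes the proof. □

*Proof of Proposition 3.1.* Write $g_y=g_\theta(y,\cdot)$. The density of $T_G\theta$ at $y$ is $\|g_y\|_G^2$.

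**Case $p>D/2$.** Fix $q\in(D/2,p)$ and $Q\in\mathcal Q_0$. The Hölder bound implies that $g_\theta$ has norm at most $C$ in the space $W^{q,2}(Q;L^2(\nu))=L^2(\nu;W^{q,2}(Q))$. We can thus choose a version that is continuous in $e\in Q$ and satisfies

$$\int\|g_y\|_{W^{q,2}(Q)}^2\,\nu(dy)\le C.$$

Let $Z_Q$ be the supremum of $\big|\|f\mathbb 1_Q\|_{F_m}-\|f\mathbb 1_Q\|_F\big|$ over the unit ball of $W^{q,2}(Q)$. By the triangle inequality in $\ell^2$, for every $\theta$,

$$H^2(T_{F_m}\theta,T_F\theta)\le\sum_{Q\in\mathcal Q_0}\int\big(\|g_y\mathbb 1_Q\|_{F_m}-\|g_y\mathbb 1_Q\|_F\big)^2\nu(dy)\le C\sum_{Q\in\mathcal Q_0}Z_Q^2.$$

Apply Lemma A.1 to the functions $|f|\mathbb 1_Q$. The entropy integral converges because $D/q<2$, so $\mathbb EZ_Q^2\le C/m$. The Sobolev ball is also uniformly bounded, so $Z_Q^2\le C(F_m(Q)+F(Q))$. Together these bounds give

$$\mathbb E\,\Delta(F_m,F)^2\le C\sum_{Q\in\mathcal Q_0}\min\{F(Q),1/m\}=C/N_m(F).$$

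**Case $p\le D/2$.** Let $\mathcal U$ be the class of functions $e\mapsto\|\gamma(e)\|$, where $\gamma$ is a map into a Hilbert space with Hölder norm of order $p$ at most $L$. Put $Z=\sup_{u\in\mathcal U}\big|\|u\|_{F_m}-\|u\|_F\big|$.

Fix $\theta$. Let $a$ and $b$ be the densities of $T_{F_m}\theta$ and $T_F\theta$, and let $x=(a-b)/(a+b)$, with $0/0=0$. Their squared Hellinger distance is at most $\int x^2(a+b)\,d\nu$. The set where $|x|\le m^{-1/2}$ contributes at most $2/m$.

The rest splits into at most $C\log(3m)$ sets $S$ on which $x$ has constant sign and $s/2<|x|\le s$ for some $s$. Write $a_S=\int_Sa\,d\nu$ and $b_S=\int_Sb\,d\nu$. Then $|a_S-b_S|\ge s(a_S+b_S)/2$, so

$$\int_Sx^2(a+b)\,d\nu\le\frac{4(a_S-b_S)^2}{a_S+b_S}\le8\big(\sqrt{a_S}-\sqrt{b_S}\big)^2\le8Z^2.$$

The last step uses the map $\gamma(e)=\mathbb 1_S\,g_\theta(\cdot,e)$. We conclude that

$$\Delta(F_m,F)^2\le2/m+C\log(3m)\,Z^2.\tag{A.1}$$

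On a cube of $\mathcal Q_l$, each map $\gamma$ is within $C2^{-lp}$ of its Taylor polynomial. This polynomial has a fixed number $d_0$ of coefficients, each of norm at most $L$. An isometry places them in $\mathbb R^{d_0}$ without changing the norm of the polynomial at any point. Discretizing these $d_0^2$ coordinates gives

$$\log\mathcal N(C2^{-lp})\le C(l+1)M_l,$$

where $M_l$ is the number of cubes of $\mathcal Q_l$ occupied by the $2m$ points.

We have $\mathbb EM_l\le2K_{m,l}(F)$ and $4^{-lp}K_{m,l}(F)\le m\min\{1/N_m(F),4^{-lp}\}$. Lemma A.1 and Minkowski's inequality now give

$$(\mathbb EZ^2)^{1/2}\le C\sum_{l\ge0}\sqrt{l+1}\,\min\{N_m(F)^{-1/2},2^{-lp}\}\le C\,\frac{\log^{3/2}(3m)}{N_m(F)^{1/2}}.$$

Inserting this bound in (A.1) completes the proof. □

### A.2 Proof of Theorem 3.3

Write $R=R_{n_*}(F)$. Let $d$ be the diameter of $\Theta$, which we may assume positive.

**Step 1: The oracle with fewer observations.** For $\theta_0,\theta\in\Theta$ put $\theta_\lambda=\theta_0+\lambda(\theta-\theta_0)$. Then $T_F\theta_\lambda=(1-\lambda)T_F\theta_0+\lambda T_F\theta$.

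For $\lambda=1/(2n_*)$, the laws of $n_*$ observations under $\theta_0$ and $\theta_\lambda$ are within total variation $1/2$. The two-point bound gives $R\ge\|\theta_\lambda-\theta_0\|^2/8$. Hence

$$d\le6n_*\sqrt R.\tag{A.2}$$

From now on $\theta_0$ is fixed. We claim that, with $n'\ge0$ observations and known $F$, some estimator has error at most

$$C\sqrt R\,\max\{1,n_*/(n'+1)\}\tag{A.3}$$

with probability at least $0.98$, for every $\theta$.

For $n'=0$ this follows from (A.2). For $n'>n_*$ we discard observations and use the case $n'=n_*$. For $1\le n'\le n_*$, let $\lambda=n'/(100n_*)$. Simulate $n_*$ draws from $T_F\theta_\lambda$, each time using a real observation with probability $\lambda$. By Markov's inequality, the real observations run out with probability at most $0.01$. An estimator of $\theta_\lambda$ with maximal risk at most $2R$ errs by more than $\sqrt{200R}$ with probability at most $0.01$. Solving for $\theta$ multiplies the error by $1/\lambda$, which proves the claim.

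**Step 2: A confidence ball from one block.** Let $k_1=\min(n,m)\ge n_*$. For each *level* $k\le k_1$, form $k$ disjoint blocks, each with $\lfloor n/k\rfloor$ main observations and $\mu=\lfloor m/k\rfloor$ noise draws.

Fix a block. Let $\hat K_l$ be the number of cubes of $\mathcal Q_l$ that its noise draws occupy, and put

$$A=\max_l4^{-lp}K_{\mu,l}(F),\qquad\hat A=\max_l4^{-lp}\hat K_l.$$

Both numbers are at least one, and $A\le m/N_m(F)$. The occupancy indicators are negatively correlated, so

$$K_{\mu,l}/2\le\mathbb E\hat K_l\le K_{\mu,l},\qquad\operatorname{Var}\hat K_l\le K_{\mu,l}.$$

Chebyshev's inequality gives $\mathbb P(4^{-lp}\hat K_l>(1+x)A)\le4^{-lp}/x^2$, which is summable in $l$. At the value of $l$ that attains $A$, it also gives $\mathbb P(\hat A<A/4)\le16/A$. When $A$ is bounded we use $\hat A\ge1$ instead. Thus $A/C\le\hat A\le CA$ with probability at least $0.99$.

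Let $G$ be the rounded empirical noise law of the block. By Proposition 3.1, $\Delta(G,F)^2\le C\Lambda_mA/\mu$ with probability at least $0.99$. From the block we use

$$n'=\min\big\{\lfloor n/k\rfloor,\ \lfloor c_0\mu/(\Lambda_m\hat A)\rfloor\big\}$$

main observations. If $c_0$ is small, the two events above imply

$$\sqrt{n'}\,\Delta(G,F)\le0.01,\qquad n'+1\ge c\,n_*/k.\tag{A.4}$$

Let $\rho$ be the infimum of the radii that an estimator based on $n'$ observations can guarantee under the noise law $G$, with probability at least $0.97$ for every $\theta$. Choose an estimator for which the open ball of radius $\rho+d/n$ has this coverage, and attach that ball to the block. The pair $(G,n')$ takes countably many values, so this choice is measurable. The radius depends only on the noise draws.

On the event (A.4), inequalities (3.2), (A.2) and (A.3) show that the radius is at most $C_1k\sqrt R$, where we take $C_1\ge12$. A second use of (3.2) shows that the ball then contains $\theta$ with conditional probability at least $0.96$ under $F$.

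Call the block *good* if its ball contains $\theta$ and has radius at most $C_1k\sqrt R$. Each block is good with probability at least $0.9$.

**Step 3: A preliminary estimator.** Call a level good if more than two thirds of its blocks are good. By Hoeffding's inequality, level $k$ fails to be good with probability at most $e^{-k/10}$.

Let $S_k$ be the open set of points that lie in more than two thirds of the balls of level $k$. Let $\rho_k$ be the smallest number that bounds more than two thirds of their radii. Any two points of $S_k$ share a ball of radius at most $\rho_k$, so $S_k$ has diameter at most $2\rho_k$. At a good level, $\theta\in S_k$ and $\rho_k\le C_1k\sqrt R$.

Add a level $k_1+1$ consisting of one open ball, with centre $\theta_0$ and radius $2d$. By (A.2) this level is always good.

Take the smallest $k$ for which $\bigcap_{j\ge k}S_j$ is nonempty. Let $\tilde\theta$ be the first point of a fixed dense sequence that lies in this intersection. Let $\kappa$ be the smallest $k$ such that all levels from $k$ onward are good. Then $\mathbb P(\kappa>k)\le11e^{-k/10}$, and

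$$\|\tilde\theta-\theta\|\le2\rho_k\le2C_1k\sqrt R\qquad\text{for all levels }k\ge\kappa.\tag{A.5}$$

**Step 4: The leading constant.** Choose a nonrandom level $k_0\le C_\delta$, not depending on $F$ or $\theta$, such that

$$36C_1^2\,\mathbb E\big[\kappa^2\mathbb 1\{\kappa>k_0\}\big]\le\delta/2.$$

This is possible by the tail bound on $\kappa$ and because $\kappa\le k_1+1$. Put $\hat\rho=2\min_{k\ge k_0}\rho_k$. It depends only on the noise sample, takes countably many values, and satisfies $\hat\rho\le2C_1\max(\kappa,k_0)\sqrt R$. In particular, $\mathbb E\hat\rho^4\le C_\delta R^2$.

Given the noise sample, consider the bounded loss $\min(\|a-\theta\|,3\hat\rho)^2$. Let $\bar\theta$ use all $n$ observations and be minimax for this loss under $\hat F$, up to $\delta d^2/(72n^2)$. By (A.2) this tolerance is at most $\delta R/2$. Apply (3.3) conditionally, and then use $R_n(F)\le R$, the Cauchy–Schwarz inequality and (3.1). We obtain

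$$\mathbb E\min(\|\bar\theta-\theta\|,3\hat\rho)^2\le R+\frac{\delta R}2+18\sqrt n\,\mathbb E\big[\hat\rho^2\Delta(\hat F,F)\big]\le\Big(1+\frac\delta2+C_\delta\sqrt\eta\Big)R.\tag{A.6}$$

The left side is also at most $9\mathbb E\hat\rho^2\le C_\delta R$. So $\eta$ can be replaced by $\min(1,\eta)$ in the final bound.

Define $\hat\theta=\bar\theta$ if $\|\bar\theta-\tilde\theta\|\le2\hat\rho$, and $\hat\theta=\tilde\theta$ otherwise.

On the event $\kappa\le k_0$, (A.5) gives $\|\tilde\theta-\theta\|\le\hat\rho$. In both cases of the definition it follows that $\|\hat\theta-\theta\|\le\min(\|\bar\theta-\theta\|,3\hat\rho)$.

On the event $\kappa>k_0$, we have $\|\hat\theta-\theta\|\le\|\tilde\theta-\theta\|+2\hat\rho\le6C_1\kappa\sqrt R$. This event contributes at most $\delta R/2$ to the risk. Adding this contribution to (A.6) proves the theorem. □

### A.3 Proof of Theorem 4.1

The observations will pass through two channels. A nuisance parameter can bias one of them, and only the noise law tells which one.

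**The noise laws.** Put $\gamma^2=\alpha/18$. Choose $K_0$ with $8\alpha^{-4}e^{-5\gamma^2K_0/2}<1/2$, and an integer $l_0$ with $2^{l_0D}\ge K_0$. Let $m\ge K_0$, and let $l$ attain the maximum in (1.4).

Divide each $Q\in\mathcal Q_l$ with $F(Q)>0$ into cubes of side $h=2^{-l-l_0}$, and share the mass $F(Q)$ equally among them. Index the small cubes by $j$ and call their masses $q_j$. Set

$$a_j=\min\{1,(mq_j)^{-1/2}\},\qquad K=m\sum_jq_ja_j^2,\qquad w_j=mq_ja_j^2/K.$$

The weights $w_j$ sum to one and are at most $1/K$. Moreover,

$$K=\sum_{Q\in\mathcal Q_l}\min\{2^{l_0D},mF(Q)\}\ge\max\{K_{m,l}(F),K_0\}.$$

For $s=\pm1$, let $x_{js}$ be the centre of cube $j$, shifted by $sh/4$ along the first axis. For a sign sequence $\sigma$, let $G_\sigma$ put mass $q_j(1+\gamma a_js\sigma_j)/2$ at $x_{js}$.

The law $G_\sigma$ agrees with $F$ on the cubes of $\mathcal Q_l$ and has at most $2^{l_0D+1}$ atoms in each of them. Its counts $K_{m,l'}$ therefore equal those of $F$ for $l'\le l$, and are at most $2^{l_0D+1}K_{m,l}(F)$ for $l'>l$. This proves (i).

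**Two codes.** Let $J=\lceil\alpha^{-2}e^{\gamma^2K}\rceil$. Draw two independent lists $\mathcal C_0,\mathcal C_1$, each consisting of $J$ independent uniform sign sequences. Put

$$\bar G_i=J^{-1}\sum_{\sigma\in\mathcal C_i}G_\sigma^{\otimes m},\qquad i=0,1.$$

Let $G_\circ$ put mass $q_j/2$ at each $x_{js}$. The density of $G_\sigma^{\otimes m}$ with respect to $G_\circ^{\otimes m}$ has second moment $(1+\gamma^2K/m)^m\le e^{\gamma^2K}$. The densities of $\bar G_0$ and $\bar G_1$ are averages of independent terms with a common mean. Hence

$$\mathbb E\,\mathrm{TV}(\bar G_0,\bar G_1)\le\tfrac12\big(2e^{\gamma^2K}/J\big)^{1/2}\le\alpha.$$

By Markov's inequality, this distance is at most $2\alpha$ with probability at least $1/2$.

Write $\langle\sigma,\xi\rangle=\sum_jw_j\sigma_j\xi_j$. By Hoeffding's inequality, the probability that $|\langle\sigma,\xi\rangle|>3\gamma$ for some $\sigma\in\mathcal C_0$ and $\xi\in\mathcal C_1$ is at most $2J^2e^{-9\gamma^2K/2}<1/2$. We can therefore fix the lists so that

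$$\mathrm{TV}(\bar G_0,\bar G_1)\le2\alpha,\qquad|\langle\sigma,\xi\rangle|\le3\gamma\quad\text{for all }\sigma\in\mathcal C_0,\ \xi\in\mathcal C_1.\tag{A.7}$$

Let $\mathcal G=\{G_\sigma:\sigma\in\mathcal C_0\cup\mathcal C_1\}$.

**The model.** The parameter is $\theta=(t,\xi^0,\xi^1)$, where $t\in[0,1]$ and $\xi^i$ lies in the convex hull of $\mathcal C_i\cup(-\mathcal C_i)$. The seminorm is $|t|$.

Let $\psi$ be smooth, with values in $[0,1]$, $\psi(0)=1$, and support in the open ball of radius $1/4$. The functions $\psi_{js}(e)=\psi((e-x_{js})/h)$ have disjoint supports. An observation is either blank or a triple $(j,i,b)$, with $i\in\{0,1\}$ and $b=\pm1$. With $A=ch^{2p}$, define

$$k_\theta\big((j,i,b)\mid e\big)=\frac A4\sum_{s=\pm1}\psi_{js}(e)^2\Big\{1+\frac b2\big(\gamma a_jt+s\xi_j^i\big)\Big\}.$$

The blank has the remaining probability $1-A\sum_{j,s}\psi_{js}(e)^2$.

This kernel is nonnegative and affine in $\theta$. Near any point, at most five coordinates of its square root vary. Four are bounded multiples of $\sqrt A\,\psi_{js}$, and the fifth is $(1-A\psi_{js}^2)^{1/2}$. Their oscillation is $O(\sqrt c\,h^p)$, and their derivatives of order $k\ge1$ are $O(\sqrt c\,h^{p-k})$. For small $c=c(p,D)$, Assumption 2.1 therefore holds with $L=1$.

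Averaging over $G_\sigma$ gives

$$T_{G_\sigma}\theta\,(j,i,b)=\frac{Aq_j}4\Big\{1+\frac{b\gamma a_j}2\big(t+\sigma_j\xi_j^i\big)\Big\}.\tag{A.8}$$

**Proof of (ii).** The oracle knows $\sigma$. It uses the channel $i^*$ for which $\sigma\in\mathcal C_{1-i^*}$. For one observation, put

$$U=\frac{4m\,a_jb}{A\gamma K}\,\mathbb 1\{i=i^*\},$$

and put $U=0$ for a blank. By (A.8),

$$\mathbb EU=t+\langle\sigma,\xi^{i^*}\rangle,\qquad\mathbb EU^2=\frac{8m}{A\gamma^2K}.$$

By (A.7), the squared bias is at most $9\gamma^2=\alpha/2$. Also, $AK/m\ge c\,4^{-l_0p}/N_m(F)$. The average of $U$ over $N\ge C_\alpha N_m(F)$ observations thus has mean square error at most $\alpha$.

**Proof of (iii).** Consider two priors. Under the first, $\sigma$ is uniform on $\mathcal C_0$ and $\theta=(0,\sigma,0)$. Under the second, $\sigma$ is uniform on $\mathcal C_1$ and $\theta=(1,0,-\sigma)$.

In both cases $t+\sigma_j\xi_j^i$ equals $1$ for $i=0$ and $0$ for $i=1$. By (A.8), the law $r$ is the same for all these pairs $(\theta,G_\sigma)$, so it carries no information. The noise sample has law $\bar G_0$ under the first prior, where $t=0$, and law $\bar G_1$ under the second, where $t=1$. Since $\hat t^2+(1-\hat t)^2\ge1/2$, the average of the two Bayes risks is at least

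$$\tfrac14\big(1-\mathrm{TV}(\bar G_0,\bar G_1)\big)\ge\tfrac14-\alpha.\qquad\square$$
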